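# Effective Sample Size After Dimensionality Reduction: A Power Law and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance weighting corrects covariate shift, but its effective sample size (ESS) can be exponentially small in the number $d$ of features. Maia Polo and Vicente showed that linear dimensionality reduction never lowers the population ESS. We quantify the gain, with no structural assumption on the target. For a well-conditioned log-concave source, a random reduction to $k$ dimensions raises the ESS to at least $\mathrm{ESS}^{Ck/d}$ whenever $\mathrm{ESS}\ge e^{-cd}$. The bound extends to mixtures of such sources. For a standard Gaussian source, we find the worst-case reduced ESS up to a factor polynomial in $d$, and show that no data-dependent linear map does better in the worst case. A sharp threshold occurs at $\mathrm{ESS}=(2/e)^{d/2}$. Above it, the reduced ESS has a lower bound independent of $d$. Below it, every nonzero linear feature can have exponentially small ESS.

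## 1 Introduction

Under covariate shift, a model is trained on features drawn from a source distribution $Q$ on $\mathbb R^d$ and used on features drawn from a target $P$. The conditional law of the label is common to both. The usual correction weights the training points by $w=dP/dQ$. Its reliability is measured by the population effective sample size

$$\mathrm{ESS}^*(P,Q)=e^{-D_2(P\|Q)},\qquad D_2(P\|Q)=\log \mathbb E_Q[w^2],$$

where $D_2$ is the Rényi divergence of order two. This divergence often grows linearly in $d$, which motivates reducing the dimension before weighting.

The linear dimensionality reduction theorem of Maia Polo and Vicente [1] supports this practice. For a random full-rank matrix $A$ and translation $\mathbf b$, independent of the data point, it gives

$$D_2(P_{A(x-\mathbf b)}\|Q_{A(x-\mathbf b)})\le D_2(P\|Q).\tag{1}$$

This inequality allows no gain at all. For uniformly random reductions to $k$ dimensions and well-conditioned log-concave sources, we show that its right side can be multiplied by $Ck/d$, for every target with divergence at most $cd$. The resulting gain in ESS can be exponential in $d$. For the standard Gaussian source we find the optimal exponent.

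Section 2 reviews earlier results. Section 3 defines the quantity we bound and relates it to generalization. Section 4 treats a single random feature and gives two examples. Section 5 contains the main theorems, whose proofs are in the appendix.

## 2 Related Work

Wang and Rudin [2] and Stojanov et al. [3] proposed dimensionality reduction as a way to stabilize importance weights. More recently, Jiao et al. [4] obtained risk improvements for learned sufficient representations and bounded density ratios. Inequality (1) is an instance of data processing [5]. Strong data processing for Rényi divergences is studied in [6, 7], with an emphasis on discrete channels.

The closest quantitative results we know concern other divergences. For a standard Gaussian source, the entropic Brascamp–Lieb inequality [8] shows that a random projection contracts the Kullback–Leibler divergence by $k/d$ on average. Linearizing gives the same factor for $\chi^2=e^{D_2}-1$. Ascolani, Lavenant and Zanella [9] proved entropy contraction for well-conditioned log-concave measures. These bounds do not yield ours. The Kullback–Leibler divergence gives no upper bound on $D_2$, and contracting $\chi^2$ by $k/d$ only guarantees an ESS gain of at most $d/k$. Section 4.1 shows that the distinction is real. For finite-dimensional systems, nonlinear bounds on collision entropy under sampling appear in [10].

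Several ideas in our proofs come from earlier work. Exposing a random subspace one hyperplane at a time is the strategy of Klartag and Regev [11] for sections of the sphere; see [12] for Rényi versions of their sampling theorem. Computing second moments of projected densities with two independent copies is used by Reeves [13]. Controlling marginals through concentration in the direction is used by Sodin [14]. Our estimate (13) is an instance of Lieb's principle that Gaussian kernels have Gaussian maximizers [15], and we derive it from Nelson's inequality [16].

## 3 Effective Sample Size and Generalization After a Random Reduction

Throughout, $D=D_2(P\|Q)<\infty$. For a fixed $k\times d$ matrix $A$ of rank $k$, let $P_A$ and $Q_A$ be the laws of $Ax$. Their divergence depends only on the row space of $A$ and is unaffected by translating $x$.

A *uniform reduction* is a random matrix, independent of the data, whose row space is uniform among the $k$-dimensional subspaces. A matrix with independent standard Gaussian entries is an example. For a uniform reduction, define

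$$\overline D_k=\log\mathbb E_A\exp D_2(P_A\|Q_A).$$

This is the divergence between the target and source joint laws of $(A,\mathbf b,A(x-\mathbf b))$. Data processing therefore gives

$$D_2(P_{A(x-\mathbf b)}\|Q_{A(x-\mathbf b)})\le\overline D_k\le D.$$

So any bound on $\overline D_k$ also bounds the left side of (1). It controls the realized matrix as well. By Markov's inequality, with probability at least $1-\delta$,

$$\mathrm{ESS}^*(P_A,Q_A)\ge\delta\,e^{-\overline D_k}.\tag{2}$$

Given $A$, the reduced training points are independent. Hence (2) can be inserted in the generalization bound of Cortes, Mansour and Mohri [17], which scales as $(\mathrm{ESS}^*)^{-1/2}$, whenever the reduced learning problem meets its hypotheses.

## 4 The Role of Dimensionality

**Definition 4.1.** For $\kappa\ge1$, the class $\mathcal C_n(\kappa)$ consists of the distributions on $\mathbb R^n$ with density $e^{-V}$, where $V\in C^2$ and $mI_n\preceq\nabla^2V\preceq\kappa mI_n$ for some $m>0$.

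The following lemma is the origin of the exponential gain. Up to a remainder with an exponentially small coefficient, it bounds the $\chi^2$-divergence of one random feature by the Kullback–Leibler divergence of the whole vector. Write $P_\theta,Q_\theta$ for the laws of $\theta\cdot x$.

**Lemma 4.2.** *There are $C,c,n_0>0$, depending only on $\kappa$, with the following property. Let $n\ge n_0$, $Q\in\mathcal C_n(\kappa)$ and $\chi^2(P\|Q)<\infty$. If $\theta$ is uniform on the unit sphere, then*

$$\mathbb E_\theta\,\chi^2(P_\theta\|Q_\theta)\le\frac Cn\,\mathrm{KL}(P\|Q)+e^{-cn}\chi^2(P\|Q).$$

### 4.1 Two Toy Examples

Let $Q=\mathcal N(0,I_d)$. For the target $P=\mathcal N(\mu,I_d)$ we have $D=|\mu|^2$. The divergence $D_2(P_A\|Q_A)$ is the squared length of the projection of $\mu$ on the row space. Jensen's inequality gives $\overline D_k\ge(k/d)D$, so no factor of smaller order than $k/d$ is possible.

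Now take $P=\frac1d\sum_{i}\mathcal N(te_i,I_d)$, so that $w=\frac1d\sum_ie^{tx_i-t^2/2}$. Any $k$ coordinates have $\chi^2$-divergence $k(e^{t^2}-1)/d^2$. Thus every feature selector $S$ of size $k$ satisfies

$$\chi^2(P_S\|Q_S)=\frac kd\,\chi^2(P\|Q),\qquad D_2(P_S\|Q_S)\ge D-\log\frac dk.$$

Varying $t$ produces every value of $D$. So contraction of $\chi^2$ by $k/d$ does not imply comparable contraction of $D_2$, and feature selection cannot satisfy the power law below.

## 5 How Much Dimensionality Reduction Increases the Effective Sample Size

The first theorem allows the source to be any mixture of members of $\mathcal C_d(\kappa)$.

**Theorem 5.1 (Power law).** *There are $C\ge1$ and $c>0$, depending only on $\kappa$, with the following property. Let $Q=\int Q_z\,\pi(dz)$ with every $Q_z\in\mathcal C_d(\kappa)$. Let $P$ be any target with $D<\infty$, and put*

$$D_0=\log\int(\mathbb E_{Q_z}w)^2\,\pi(dz)\in[0,D].$$

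*Then, for all $1\le k<d$,*

$$\overline D_k\le D-\Big(1-\frac kd\Big)^{C}\min\{D-D_0,\;cd\}.\tag{3}$$

*In particular, if $Q\in\mathcal C_d(\kappa)$ and $\mathrm{ESS}^*(P,Q)\ge e^{-cd}$, then*

$$\overline D_k\le C\,\frac kd\,D,\qquad\text{that is,}\qquad e^{-\overline D_k}\ge\mathrm{ESS}^*(P,Q)^{Ck/d}.\tag{4}$$

For $Q\in\mathcal C_d(\kappa)$ we have $D_0=0$, so (3) is strictly stronger than (1) whenever $P\ne Q$.

For a finite mixture with smallest weight $\pi_{\min}$, we have $e^{D_0}\le\max_z\mathbb E_{Q_z}w\le1/\pi_{\min}$. The ESS bound in (4) then holds with an extra factor $\pi_{\min}$, however far apart the components are.

For the Gaussian source we can identify the worst target. Let $I(u)=\frac12(u-1-\log u)$, and for $r\ge0$ let $u_r\ge1$ solve $I(u_r)=r$. For $0<\lambda<1$, define

$$\Phi_\lambda(r)=\min_{1\le\omega<2}\Big\{2I\Big(\frac{u_r}\omega\Big)-\frac\lambda2\log[\omega(2-\omega)]\Big\}.\tag{5}$$

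**Theorem 5.2 (Exact exponent).** *Let $Q=\mathcal N(0,I_d)$. Fix $r>0$ and $\bar\lambda\in(0,1)$. There is $C=C(r,\bar\lambda)$ such that the following hold for $d\ge C$, $1\le k\le\bar\lambda d$ and $\lambda=k/d$.*

*(i) Every target with $D\le rd$ satisfies*

$$\overline D_k\le d\,\Phi_\lambda(r+\varepsilon)+\log(C/\varepsilon)\qquad\text{for all }\varepsilon\in(0,1].$$

*In particular, $\overline D_k\le d\,\Phi_\lambda(r)+\log d+C$.*

*(ii) Let $P^\star$ be $Q$ conditioned on the complement of a centered ball, this complement having $Q$-measure $e^{-rd}$. Then $D_2(P^\star\|Q)=rd$, and every matrix $A$ of rank $k$ satisfies*

$$D_2(P^\star_A\|Q_A)\ge d\,\Phi_\lambda(r)-C\log d.$$

The worst-case reduced ESS is therefore $e^{-d\Phi_\lambda(r)}$, up to a polynomial factor. Part (ii) covers every realization of a matrix chosen from the training data, or even with full knowledge of the target. Up to that factor, uniform reductions are minimax optimal among all linear reductions.

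**Corollary 5.3 (Sharp threshold).** *In the setting of Theorem 5.2, let $r^*=(1-\log2)/2$, so that $e^{-r^*d}=(2/e)^{d/2}$.*

*(i) If $r<r^*$, then $u_r<2$, and every target with $\mathrm{ESS}^*(P,Q)\ge e^{-rd}$ satisfies*

$$e^{-\overline D_k}\ge\frac{c}{k}\,[u_r(2-u_r)]^{k/2},\qquad c=c(r,\bar\lambda)>0.$$

*(ii) If $r>r^*$, then $u_r>2$, and every nonzero matrix $A$ satisfies*

$$\mathrm{ESS}^*(P^\star_A,Q_A)\le d^{C}e^{-2dI(u_r/2)}.$$

Part (ii) shows that a restriction of the form $\mathrm{ESS}^*\ge e^{-cd}$ in (4) is necessary.

These results concern the weights. Like any reduction, a random one may discard label information and break the covariate shift assumption. Theorem 5.1 can, however, accommodate prescribed features, such as sufficient ones. Let $Q\in\mathcal C_d(\kappa)$, and let $A$ consist of a fixed matrix $B$ of rank $j$ and $k-j$ further uniformly random directions. The same proof gives

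$$\log\mathbb E_Ae^{D_2(P_A\|Q_A)}\le D-\Big(\frac{d-k}{d-j}\Big)^C\min\{D-D_2(P_B\|Q_B),\;c(d-j)\}.\tag{6}$$

## 6 Conclusion

For well-conditioned log-concave sources, a uniform reduction multiplies the logarithm of the ESS by a factor of order at most $k/d$, provided the ESS is at least $e^{-cd}$. Both the factor and the range are optimal up to constants. For the standard Gaussian source, the exterior of a ball is the worst target up to polynomial factors, and the reduced ESS is guaranteed to be dimension-free above the threshold $(2/e)^{d/2}$.

We have not optimized the dependence on $\kappa$. The exact exponent for non-Gaussian sources and the effect of estimating the weights are not addressed here.

## Appendix: Proofs and Derivations

### A.1 Tools

We use the following known facts. For (F1)–(F3), see [18, 19].

**(F1)** If a distribution $\nu$ has density $e^{-V}$ with $mI_n\preceq\nabla^2V\preceq LI_n$, its covariance lies between $L^{-1}I_n$ and $m^{-1}I_n$. Every 1-Lipschitz $\phi$ has variance at most $1/m$ and satisfies $\nu(|\phi-\mathbb E\phi|\ge s)\le2e^{-ms^2/2}$. Moreover, the Wasserstein distance satisfies $W_1(\mu,\nu)^2\le(2/m)\mathrm{KL}(\mu\|\nu)$.

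**(F2)** An $L$-Lipschitz function on $S^{n-1}$ satisfies $\mathbb Ee^{\sigma(\phi-\mathbb E\phi)}\le e^{\sigma^2L^2/n}$ for all real $\sigma$.

**(F3)** A log-concave density on $\mathbb R$ with variance at most $\kappa$ is at least $c(\kappa)>0$ at its mean. A log-concave density on $\mathbb R^3$ with covariance at least $\kappa^{-1}I_3$ is bounded by $C(\kappa)$.

**(F4)** [9] The random-scan Gibbs kernel $K$ of $\nu\in\mathcal C_n(\kappa)$ satisfies $\mathrm{KL}(\mu K\|\nu)\le(1-\frac1{\kappa n})\mathrm{KL}(\mu\|\nu)$ for every $\mu$.

**(F5)** [16] Let $x,y$ be jointly Gaussian, each with law $\gamma_s=\mathcal N(0,sI_d)$, and with cross-covariance $\rho sI_d$. If $0\le\rho\le p-1$ and $f\ge0$, then $\mathbb E[f(x)f(y)]\le\|f\|_{L^p(\gamma_s)}^2$.

We also need an identity of Blaschke–Petkantschin type.

**Lemma A.1.** *Let $1\le k\le n-2$, and let $A$ be a uniformly random $k\times n$ matrix with orthonormal rows. For integrable $f\ge0$, let $f_A$ be the density of the image of $f\,dx$ under $A$. For $\tau>0$,*

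$$\mathbb E\int f_A(z)^2e^{\tau|z|^2/2}dz=c_{n,k}\iint\frac{f(x)f(y)}{|x-y|^{k}}\;\mathbb E_\beta e^{\tau\beta h^2/2}\,dx\,dy.$$

*Here $c_{n,k}=\pi^{-k/2}\Gamma(\frac n2)/\Gamma(\frac{n-k}2)$ and $\beta\sim\mathrm{Beta}(\frac k2,\frac{n-1-k}2)$. The quantity $h\le|x+y|/2$ is the distance from the origin to the line through $x$ and $y$. The identity extends to signed $f$ when the right side converges absolutely.*

*Proof.* The left side equals $\mathbb E\int f(x)e^{\tau|Ax|^2/2}\int_{\ker A}f(x+v)\,dv\,dx$. Use polar coordinates in $\ker A$. A uniform unit vector of $\ker A$ is uniform on $S^{n-1}$. Given this vector, the row space of $A$ is uniform in its orthogonal complement, so $|Ax|^2$ has the law of $\beta h^2$. Returning to Cartesian coordinates in $\mathbb R^n$ produces the factor $|v|^{-k}|S^{n-k-1}|/|S^{n-1}|=c_{n,k}|v|^{-k}$. ∎

### A.2 Proof of Lemma 4.2

Constants depend only on $\kappa$, and $n$ is large. Translate and rescale so that $\mathbb E_Qx=0$ and $\mathbb E_Q|x|^2=n$. Then (F1) forces $\kappa^{-1}I_n\preceq\nabla^2V\preceq\kappa I_n$. Exponential tilts of $Q$, and its conditional laws on hyperplanes, obey the same Hessian bounds.

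Let $q$ and $q_\theta$ be the densities of $Q$ and $Q_\theta$. Define

$$\mathcal Tf(\theta,t)=\mathbb E_Q[f\mid\theta\cdot x=t],\qquad\|\mathcal Tf\|^2=\mathbb E_\theta\int(\mathcal Tf)^2q_\theta\,dt.$$

With $g=w-1$, we must bound $\|\mathcal Tg\|^2$. The $L^2(Q)$ norm of $g$ satisfies $\|g\|_2^2=\chi^2(P\|Q)$.

Fix $\eta=1/(1000\kappa)$. Choose a smooth $\zeta_0:\mathbb R\to[0,1]$, supported in $[1-\eta,1+\eta]$ and equal to one on $[1-\eta/2,1+\eta/2]$. Put $\zeta(x)=\zeta_0(|x|^2/n)$ and split $g=(1-\zeta)g+\zeta g$.

**Step 1: away from the shell.** Let $R_\theta(t)=\mathbb E_Q[\,|x|\mid\theta\cdot x=t]$. Differentiating the conditional density gives

$$R_\theta'(t)=\mathbb E\big[t/|x|\;\big|\;\theta\cdot x=t\big]-\mathrm{Cov}\big(|x|,\partial_\theta V\;\big|\;\theta\cdot x=t\big).$$

By (F1), $|R_\theta'|\le1+\kappa^2$. Also, $\mathbb E_QR_\theta(\theta\cdot x)=\mathbb E_Q|x|$ is within $\sqrt\kappa$ of $\sqrt n$. Hence $|R_\theta(t)-\sqrt n|\le C(1+|t|)$.

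If $\zeta(x)\ne1$, then $\big||x|-\sqrt n\big|\ge\frac\eta8\max\{|x|,\sqrt n\}$. So, for a small constant $\varepsilon_1$, every point of

$$E_\theta=\{x:\zeta(x)\ne1,\ |\theta\cdot x|\le\varepsilon_1|x|\}$$

satisfies $\big||x|-R_\theta(\theta\cdot x)\big|\ge\eta\sqrt n/20$. By (F1), $Q(E_\theta\mid\theta\cdot x=t)\le2e^{-cn}$ for all $\theta$ and $t$.

Apply conditional Cauchy–Schwarz to the part of $(1-\zeta)g$ on $E_\theta$, and Jensen's inequality to the rest. Using (F2),

$$\|\mathcal T((1-\zeta)g)\|^2\le4e^{-cn}\|g\|_2^2+2\,\mathbb E_Q\big[g^2\,\mathbb P_\theta(|\theta\cdot x|>\varepsilon_1|x|)\big]\le Ce^{-cn}\|g\|_2^2.\tag{7}$$

**Step 2: a lower bound on most marginals.** Let $\Lambda(v)=\log\mathbb E_Qe^{v\cdot x}$. Its gradient vanishes at zero, and its Hessian lies between $\kappa^{-1}I_n$ and $\kappa I_n$. So $\theta\mapsto\Lambda(s\theta)$ is $\kappa s^2$-Lipschitz.

For $z^2\le n/2$, the density of $\sqrt n\,\theta_1$ is at least $c(1-z^2/n)^{n/2}\ge ce^{-z^2/2-z^4/(2n)}$. Integrating over $[y,y+1]$ gives

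$$\mathbb Ee^{y\sqrt n\theta_1}\ge ce^{y^2/2-Cy^4/n}\qquad(0\le y\le\sqrt n/4).$$

The left side is even in $y$ and increasing in $|y|$. Moreover, $Q(|x|^2\ge(1-\eta)n)\ge1/2$. By (F2), for a small constant $\varepsilon_2$ and all $|s|\le\varepsilon_2\sqrt n$,

$$\mathbb E_\theta\Lambda(s\theta)\ge\log\mathbb E_\theta e^{\Lambda(s\theta)}-\frac{\kappa^2s^4}n\ge(1-2\eta)\frac{s^2}2-C.$$

For each nonzero integer $s$ in this range, (F2) shows that $\Lambda(s\theta)$ falls more than $\eta s^2/2$ below its mean with probability at most $e^{-cn}$. Take a union bound, and note that $\Lambda(s\theta)$ increases as $s$ moves away from zero. We obtain a set $\Theta$ of probability at least $1-Ce^{-cn}$ on which

$$\Lambda(s\theta)\ge(1-4\eta)s^2/2-C\qquad\text{for all real }|s|\le\varepsilon_2\sqrt n.$$

Let $\theta\in\Theta$ and $|t|\le\varepsilon_2\sqrt n/\kappa$. For some $s$ with $|s|\le\kappa|t|$, the log-concave density $z\mapsto q_\theta(z)e^{sz-\Lambda(s\theta)}$ has mean $t$. Its variance is at most $\kappa$, so (F3) gives

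$$q_\theta(t)\ge ce^{\Lambda(s\theta)-st}\ge c'e^{-\tau t^2/2},\qquad\tau=\frac1{1-4\eta}.\tag{8}$$

**Step 3: on the shell.** For $x$ in the support of $\zeta$, the event that $\theta\notin\Theta$ or $|\theta\cdot x|>\varepsilon_2\sqrt n/\kappa$ has probability at most $Ce^{-cn}$. By Jensen's inequality, the corresponding pairs $(\theta,t)$ contribute at most $Ce^{-cn}\|g\|_2^2$ to $\|\mathcal T(\zeta g)\|^2$.

For the other pairs, use (8), extend the nonnegative integrand to all $(\theta,t)$, and apply Lemma A.1 to $f=\zeta gq$. With $\nu=P-Q$, this gives

$$\|\mathcal T(\zeta g)\|^2\le Ce^{-cn}\|g\|_2^2+C\iint H\,d\nu\,d\nu,\qquad H(x,y)=\zeta(x)\zeta(y)\frac{c_{n,1}}{|x-y|}\mathbb Ee^{\tau\beta h^2/2}.\tag{9}$$

The bounds below also establish absolute convergence. We have $c_{n,1}\le\sqrt n$. The product of $\beta$ and an independent $\chi^2_{n-1}$ variable has the $\chi^2_1$ law. By Jensen's inequality, the moments of $(n-1)\beta$ are therefore at most those of $\chi^2_1$.

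Choose a smooth $\psi:\mathbb R\to[0,1]$ equal to one on $(-\infty,\frac14]$ and to zero on $[\frac12,\infty)$. Set $H_1=\psi(x\cdot y/n)H$ and $H_2=H-H_1$.

*The kernel $H_1$.* On its support, $|x-y|^2\ge(1-2\eta)n$ and $\tau h^2\le\tau(3+2\eta)n/4\le0.8(n-1)$. By the moment comparison, the function $z\mapsto\mathbb Ee^{\tau n\beta z/2}$ and its first two derivatives are at most $C$ at $z=h^2/n$. Furthermore,

$$h^2=\frac{|x|^2|y|^2-(x\cdot y)^2}{|x-y|^2}.$$

So $H_1$ is a smooth function of $(|x|^2,|y|^2,x\cdot y)/n$, with derivatives up to order two bounded by $C$. On its support these three arguments have gradients of size $O(n^{-1/2})$ and Hessians of size $O(n^{-1})$. Hence $\|\nabla_x\nabla_yH_1\|_{\rm op}\le C/n$ everywhere.

Let $(x,x')$ and $(y,y')$ be independent $W_1$-optimal couplings of $P$ and $Q$. By (F1),

$$\iint H_1\,d\nu\,d\nu=\mathbb E\big[H_1(x,y)-H_1(x',y)-H_1(x,y')+H_1(x',y')\big]\le\frac CnW_1(P,Q)^2\le\frac{C'}n\mathrm{KL}(P\|Q).$$

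*The kernel $H_2$.* On its support, $\tau h^2\le(1+6\eta)n\le(1-\eta)(n-1)+8\eta n$. Since $\beta\le1$, the moment comparison gives $\mathbb Ee^{\tau\beta h^2/2}\le\eta^{-1/2}e^{4\eta n}$.

For $|x|^2\le2n$, (F1) gives $Q\{y:x\cdot y\ge n/4\}\le2e^{-n/(64\kappa)}$. Applying (F3) to the first three coordinates gives $\int|x-y|^{-2}Q(dy)\le C$. By Cauchy–Schwarz and the choice of $\eta$,

$$\sup_x\int H_2(x,y)\,Q(dy)\le C\sqrt n\,e^{4\eta n-n/(128\kappa)}\le C'e^{-cn}.$$

The kernel $H_2$ is symmetric and nonnegative, and $2|g(x)g(y)|\le g(x)^2+g(y)^2$. Therefore $\iint H_2\,d|\nu|\,d|\nu|\le Ce^{-cn}\|g\|_2^2$.

Combining these estimates with (7) and (9) proves the lemma, after decreasing $c$ and increasing $n_0$. ∎

### A.3 Proof of Theorem 5.1

Draw $Z\sim\pi$ and $x\sim Q_Z$. Independently, draw a uniform orthonormal basis $\theta_1,\dots,\theta_d$. Define

$$\mathcal F_j=\sigma(Z,\theta_i,\theta_i\cdot x:i\le j),\qquad M_j=\mathbb E[w(x)\mid\mathcal F_j],\qquad S_j=\mathbb E[w(x)^2\mid\mathcal F_j],$$

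and put $\Delta_j=D-\log\mathbb EM_j^2\ge0$. Then $\Delta_0=D-D_0$. Dropping $Z$ from the conditioning can only decrease the second moment, so $\overline D_k\le D-\Delta_k$.

Write $n=d-j$. Given $\mathcal F_j$, the law of $x$ is a member of $\mathcal C_n(\kappa)$ on an affine subspace. The vector $\theta_{j+1}$ is a uniform direction in that subspace, conditionally independent of $x$. We claim that, for suitable constants and all $n\ge2$,

$$\Delta_{j+1}\ge(1-1/n)^C\min\{\Delta_j,cn\}.\tag{10}$$

**Large $n$.** Let $C_1,c_1$ be the constants of Lemma 4.2, and enlarge $n_0$ as needed. On $\{M_j>0\}$, apply the lemma to the conditional law of $x$ and the density ratio $w/M_j$. Since $\mathrm{KL}\le D_2$,

$$\mathbb E[M_{j+1}^2\mid\mathcal F_j]-M_j^2\le\frac{C_1}nM_j^2\log\frac{S_j}{M_j^2}+e^{-c_1n}(S_j-M_j^2).$$

All terms vanish on $\{M_j=0\}$. The function $(a,s)\mapsto a\log(s/a)$ is jointly concave, and $\mathbb ES_j=e^D$. Taking expectations gives $e^{-\Delta_{j+1}}\le\Psi(\Delta_j)$, where

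$$\Psi(\Delta)=e^{-\Delta}\Big(1+\frac{C_1\Delta}n+e^{-c_1n}(e^\Delta-1)\Big).$$

For $n\ge n_0$, the function $\Psi$ is decreasing on $[0,\infty)$. For $\Delta\le c_1n/2$ we have $e^{-c_1n}(e^\Delta-1)\le\Delta e^{-c_1n/2}\le\Delta/n$, so $\Psi(\Delta)\le e^{-\Delta+(C_1+1)\Delta/n}$. Consequently,

$$\Delta_{j+1}\ge\Big(1-\frac{C_1+1}n\Big)\min\{\Delta_j,c_1n/2\}.$$

This gives (10) for $n\ge n_0$, provided $C\ge2(C_1+1)$ and $c\le c_1/2$.

**Small $n$.** Let $2\le n<n_0$ and $\nu\in\mathcal C_n(\kappa)$. Apply (F4) to $(1+\epsilon f)\nu$, with $f$ bounded and centered, and let $\epsilon\to0$. This gives $\|Kf\|_2^2\le(1-\frac1{\kappa n})\|f\|_2^2$, which extends to all centered $f\in L^2(\nu)$. Writing $x_{-i}$ for all coordinates except the $i$th,

$$\frac1n\sum_i\|\mathbb E[f\mid x_i]\|_2^2\le\frac1n\sum_i\|\mathbb E[f\mid x_{-i}]\|_2^2=\langle f,Kf\rangle\le(1-c_2)\|f\|_2^2,\qquad c_2=\frac1{2\kappa n_0}.$$

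Averaging over orthonormal bases yields $\mathbb E[M_{j+1}^2\mid\mathcal F_j]-M_j^2\le(1-c_2)(S_j-M_j^2)$. Hence

$$\Delta_{j+1}\ge1-e^{-\Delta_{j+1}}\ge c_2(1-e^{-\Delta_j})\ge\frac{c_2}2\min\{\Delta_j,1\}.$$

This gives (10) once $c\le1/n_0$ and $(1-1/n_0)^C\le c_2/2$.

**Induction.** Suppose $\Delta_j\ge(n/d)^C\min\{\Delta_0,cd\}$, as holds for $j=0$. The right side is at most $cn$, since $C\ge1$. So (10) gives the same bound for $j+1$, with $n-1$ in place of $n$. At $j=k$ we obtain (3), and Bernoulli's inequality gives (4).

For (6), take $\theta_1,\dots,\theta_j$ to be a fixed orthonormal basis of the row space of $B$. Then start the induction at $\Delta_j=D-D_2(P_B\|Q_B)$. ∎

### A.4 Proof of Theorem 5.2

Constants now depend only on $r$ and $\bar\lambda$. Put $n=d-k$ and $\Phi=\Phi_\lambda$.

**Step 1: another description of $\Phi$.** On $(0,\infty)^3$, define the convex function

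$$J(y)=\lambda I\Big(\frac{y_1}\lambda\Big)+(1-\lambda)\Big[I\Big(\frac{2y_2}{1-\lambda}\Big)+I\Big(\frac{2y_3}{1-\lambda}\Big)\Big],$$

and let $G(u)=\min\{J(y):y_1+y_2+y_3=u\}$. For $\xi>0$, set

$$y(\xi)=\Big(\lambda\xi,\frac{(1-\lambda)\xi}{1+\xi},\frac{(1-\lambda)\xi}{1+\xi}\Big),\qquad\beta_\xi=\frac{y_1(\xi)}{y_1(\xi)+y_2(\xi)}=\frac{\lambda(1+\xi)}{1+\lambda\xi}.$$

The coordinate sum $u(\xi)$ of $y(\xi)$ increases from $0$ to $\infty$, with $u(1)=1$. The ratio $\beta_\xi$ increases from $\lambda$ to $1$, with $\beta_1=2\lambda/(1+\lambda)$.

Direct differentiation gives

$$\partial_iJ(y(\xi))=I'(\xi)=(2-\beta_\xi)\,I'(u(\xi)),\qquad i=1,2,3.\tag{11}$$

Thus $y(\xi)$ attains the minimum $G(u(\xi))$, and $G'(u(\xi))=(2-\beta_\xi)I'(u(\xi))$.

For $\sigma<1$ we have $2I(z)\ge\sigma z+\log(1-\sigma)$, with equality at $z=1/(1-\sigma)$. Let $\omega\in[1,2)$ and $\sigma=1-1/\omega$. Apply this inequality to the three terms of $J$, with parameters $2\sigma,\sigma,\sigma$:

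$$G(u)\ge\sigma u+\frac\lambda2\log(1-2\sigma)+(1-\lambda)\log(1-\sigma).$$

Equality holds when $u=u(\xi)$, $\xi\ge1$ and $\omega=2\xi/(1+\xi)$. Subtracting from $2I(u)$ gives the expression in (5). So, for every $r'\ge0$,

$$\Phi(r')=2r'-G(u_{r'}).\tag{12}$$

It follows that $\Phi(0)=0$, and that $\Phi$ has slope $\beta_\xi$ at $I(u(\xi))$ for $\xi\ge1$. Thus $\Phi$ is convex, increasing and 1-Lipschitz.

**Step 2: part (ii).** Write $P^\star=Q(\cdot\mid|x|^2\ge R)$. Its density ratio is $e^{rd}$ on this event and zero elsewhere, so its divergence is $rd$. Chernoff's bound gives $R\le du_r$.

Choose $\xi$ with $u(\xi)=u_r$, and put $\omega=2\xi/(1+\xi)$, so that $k\xi+n\omega=du_r$. Let $X\sim\chi^2_k$ and $Y,Y'\sim\chi^2_n$ be independent. By rotation invariance, every $A$ of rank $k$ satisfies

$$e^{D_2(P^\star_A\|Q_A)}=e^{2rd}\,\mathbb P(X+Y\ge R,\;X+Y'\ge R)\ge e^{2rd}\,\mathbb P(X\ge k\xi)\,\mathbb P(Y\ge n\omega)^2.$$

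For $z\ge1$, integration of the density over $[jz,jz+1]$ and Stirling's formula give $\mathbb P(\chi^2_j\ge jz)\ge cj^{-1/2}z^{-1}e^{-jI(z)}$. Also $\xi\le du_r$ and $kI(\xi)+2nI(\omega)=dG(u_r)$. Part (ii) follows from (12).

The remaining steps prove (i).

**Step 3: a mixture of Gaussian kernels.** Put $m=(x+y)/2$ and $v=(x-y)/2$. Apply Lemma A.1 to the density of $P$, with $\tau=1$. Use $h\le|m|$ and

$$|v|^{-k}=\frac{2^{-k/2}}{\Gamma(k/2)}\int_0^\infty t^{k/2}e^{-t|v|^2/2}\,\frac{dt}t.$$

With $\beta\sim\mathrm{Beta}(\frac k2,\frac{n-1}2)$ and $\mathrm B$ the beta function, we get $e^{\overline D_k}\le\mathbb EN(\beta)$, where

$$N(\beta)=\frac{2^{-k}}{\mathrm B(\frac k2,\frac n2)}\int_0^\infty t^{k/2}L(\beta,t)\,\frac{dt}t,\qquad L(\beta,t)=\iint e^{\beta|m|^2/2-t|v|^2/2}\,P(dx)P(dy).$$

Fix $\beta\in[\lambda,1)$ and put $\alpha=\max\{\beta,\beta_1\}$. We claim that

$$L(\beta,t)\le e^{d(\alpha r+S(t))},\qquad S(t)=\max_{a,b>0}\Big\{\frac{\beta a-tb}2-I(2a)-I(2b)+(2-\alpha)I(a+b)\Big\}.\tag{13}$$

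Twice the expression in braces equals

$$\log(4ab)-(2-\alpha)\log(a+b)-(\alpha-\beta)a-(\alpha+t)b+\alpha,$$

which is strictly concave in $(\log a,\log b)$. Its critical point equations are

$$\frac1a=\alpha-\beta+\frac{2-\alpha}s,\qquad\frac1b=\alpha+t+\frac{2-\alpha}s,\qquad s=a+b.\tag{14}$$

If $a,b$ are defined from $s$ by the first two equations, then $(a+b)/s$ decreases strictly from $2/(2-\alpha)>1$ to a limit below one. So (14) has a unique solution, which is smooth in $t$. It satisfies

$$(\alpha-\beta)a+(\alpha+t)b=\alpha,\qquad b\le a\le\frac s{2-\alpha}.\tag{15}$$

Let $p=2/(2-\alpha)$. Take independent $m\sim\mathcal N(0,aI_d)$ and $v\sim\mathcal N(0,bI_d)$. Then $x=m+v$ and $y=m-v$ have law $\gamma_s$, and their correlation $2a/s-1$ lies in $[0,p-1]$.

Set $f=w\,(d\gamma_1/d\gamma_s)^{1/p}$. Comparing Gaussian densities by means of (14), and then using (15), gives

$$\mathbb E[f(x)f(y)]=(4ab)^{-d/2}s^{d/p}L(\beta,t)=e^{-dS(t)}L(\beta,t).$$

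By (F5), the left side is at most $\|w\|_{L^p(Q)}^2$. Hölder's inequality and $\mathbb E_Qw=1$ bound this by $e^{\alpha D}$. This proves (13).

**Step 4: integration in $t$.** Let $\phi(t)=\frac\lambda2\log t+S(t)$. Then $t\phi'(t)=(\lambda-tb)/2$, with $b$ from (14). By (15),

$$b\le1,\qquad tb\ge\alpha(1-s),\qquad s\le\frac{2b}{1-\alpha}\le\frac{2\alpha}{(1-\alpha)t}.$$

Thus $t\phi'(t)\ge\lambda/4$ for $t\le\lambda/2$. Since $\alpha\ge2\lambda/(1+\bar\lambda)$, we also have $t\phi'(t)\le-c\lambda$ for $t\ge C\alpha/(1-\alpha)$. Using $\alpha\le2\beta$ and $1-\alpha\ge(1-\beta)/2$,

$$\int_0^\infty e^{d\phi(t)}\frac{dt}t\le\Big(\frac Ck+\log\frac{C\alpha}{\lambda(1-\alpha)}\Big)e^{d\max\phi}\le\frac{C'\beta}{\lambda\sqrt{1-\beta}}\,e^{d\max\phi}.$$

Stirling's formula gives $1/\mathrm B(\frac k2,\frac n2)\le C\sqrt k\,\lambda^{-k/2}(1-\lambda)^{-n/2}$. For fixed $b$, the maximum over $t$ of $\frac\lambda2\log t-\frac{tb}2$ is $\frac\lambda2(\log\frac\lambda b-1)$. Put

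$$\ell(\beta)=\frac\lambda2\log\frac\beta\lambda+\frac{1-\lambda}2\log\frac{1-\beta}{1-\lambda}.$$

Expanding $I$ verifies the identity

$$\ell(\beta)-\frac\lambda2\big(1+\log(4b)\big)-\frac{1-\lambda}2\log(1-\lambda)+\frac{\beta a}2-I(2a)-I(2b)=-J\big(\beta a,(1-\beta)a,b\big).$$

Together, these facts give

$$e^{d\ell(\beta)}N(\beta)\le\frac{C\sqrt k\,\beta}{\lambda\sqrt{1-\beta}}\,e^{d(\alpha r+U(\beta))},\tag{16}$$

where

$$U(\beta)=\sup_{a,b>0}\big\{(2-\alpha)I(a+b)-J(\beta a,(1-\beta)a,b)\big\}.$$

**Step 5: the exponent.** We show that, for every $\beta\in[\lambda,1)$,

$$U(\beta)\le\Phi(r')-\alpha r'\qquad\text{for all }r'\ge0.\tag{17}$$

First suppose $\beta\ge\beta_1$, so that $\alpha=\beta=\beta_\xi$ for some $\xi\ge1$. Twice the function maximized in $U(\beta)$ is

$$\log a+(1-\lambda)\log\frac{4b}{1-\lambda}-(2-\beta)\log(a+b)-\beta b+\beta-\lambda+2\ell(\beta).\tag{18}$$

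This is concave in $(\log a,\log b)$. By (11), it has a critical point at $a=y_1(\xi)+y_2(\xi)$, $b=y_3(\xi)$. With $r_\xi=I(u(\xi))$, equation (12) gives $U(\beta)=\Phi(r_\xi)-\beta r_\xi$. Since $\Phi$ is convex with slope $\beta$ at $r_\xi$, inequality (17) follows. In particular, $U(\beta_1)=0$.

In this range we also need a crude bound. Insert $(2-\beta)\log(a+b)\ge\log a+(1-\beta)\log b$ and $(\beta-\lambda)\log b\le\beta b$ in (18). This gives

$$U(\beta)\le C+\frac{1-\lambda}2\log(1-\beta)\qquad(\beta\ge\beta_1).\tag{19}$$

Now suppose $\beta<\beta_1$, so that $\alpha=\beta_1$. Since $\Phi(r')\ge\beta_1r'$, it suffices to prove $U(\beta)\le0$. Let $y=(\beta a,(1-\beta)a,b)$ and $u=a+b$.

- If $u\le1$, integrate $G'=(2-\beta_\xi)I'$ from $u$ to $1$. On this interval $\beta_\xi\le\beta_1$ and $I'\le0$. Hence $J(y)\ge G(u)\ge(2-\beta_1)I(u)$.
- If $u>1$, write $u=u(\xi)$, so that $\beta_\xi>\beta_1$. The segment from $y$ to $y(\xi)$ contains a point $y'$ with $y_1'/(y_1'+y_2')=\beta_1$ and coordinate sum $u$. Convexity of $J$ and minimality of $y(\xi)$ give $J(y)\ge J(y')$. Finally, $U(\beta_1)=0$ gives $J(y')\ge(2-\beta_1)I(u)$.

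This proves (17).

**Step 6: integration in $\beta$.** Since $\mathrm B(\frac k2,\frac{n-1}2)\ge\mathrm B(\frac k2,\frac n2)$, the density of $\beta$ is at most $C\sqrt k\,\beta^{-1}(1-\beta)^{-3/2}e^{d\ell(\beta)}$. The function $N$ is increasing. By (16),

$$e^{\overline D_k}\le N(\lambda)+Cd\int_\lambda^1(1-\beta)^{-2}e^{d(\alpha r+U(\beta))}\,d\beta.$$

Taking $r'=r+\varepsilon$ in (17) gives $\alpha r+U(\beta)\le\Phi(r+\varepsilon)-\beta\varepsilon$. Since $\ell(\lambda)=0$, (16) yields

$$N(\lambda)\le C\sqrt k\,e^{-k\varepsilon}e^{d\Phi(r+\varepsilon)}\le\frac C\varepsilon\,e^{d\Phi(r+\varepsilon)}.$$

By (19), there is a constant $\delta>0$ such that $\alpha r+U(\beta)\le\frac{1-\lambda}4\log(1-\beta)$ for $\beta\ge1-\delta$. This range contributes at most $Cd\int_0^1(1-\beta)^{n/4-2}d\beta\le C'$. The remaining range contributes at most

$$Cd\,e^{d\Phi(r+\varepsilon)}\int_0^1e^{-d\varepsilon\beta}d\beta\le\frac C\varepsilon\,e^{d\Phi(r+\varepsilon)}.$$

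As $\Phi\ge0$, the first bound in (i) follows. The second follows by taking $\varepsilon=1/d$, since $\Phi$ is 1-Lipschitz. ∎

### A.5 Proof of Corollary 5.3

Note that $r^*=I(2)$. For $r'<r^*$, the choice $\omega=u_{r'}$ in (5) gives

$$\Phi_\lambda(r')\le\lambda\varphi(r'),\qquad\varphi(r')=-\tfrac12\log[u_{r'}(2-u_{r'})].$$

If $r<r^*$, then $\varphi$ is Lipschitz on $[r,(r+r^*)/2]$. Theorem 5.2(i) with $\varepsilon=(r^*-r)/(2k)$ gives $\overline D_k\le k\varphi(r)+\log k+C$, which is (i).

If $r>r^*$, then every $\omega\in[1,2)$ satisfies $u_r/\omega>u_r/2>1$ and $\omega(2-\omega)\le1$. Hence $\Phi_\lambda(r)\ge2I(u_r/2)$. Apply Theorem 5.2(ii) with $k=1$ to a nonzero row of $A$. By data processing, $D_2(P^\star_A\|Q_A)$ is at least the divergence along that row, which proves (ii). ∎
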